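# Tight Linear and Dynamic Programming Bounds for $k$-Trees Retaining a Bounded-Degree Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding et al. (2018) compute an optimal Markov $k$-tree in time $O(n^{k+1})$ when it must retain a given Hamiltonian path (a backbone) or, more generally, a given spanning tree $H$ of bounded degree. For every fixed $k\ge2$ and every such $H$, we determine how far linear programming and $(\max,+)$ dynamic programming can improve this bound. The answer is $\Theta(n^k\mu)$, where $\mu$ is the mean distance in $H$. Our algorithm allows arbitrary scores. The matching lower bound is unconditional and holds already for edge weights. In particular, the backbone $k$-tree polytope has extension complexity $\Theta(n^{k+1})$.

For unrestricted algorithms, we show that an optimal Markov backbone $k$-tree cannot be learned from $m$ samples of binary variables in time $n^{k+1-\varepsilon}m^{O(1)}$, unless the $(k+1)$-Orthogonal Vectors conjecture fails.

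## 1 Introduction

A joint distribution of $n$ random variables is commonly approximated by a Markov network of small tree width. Chow and Liu [5] showed that a tree of least information loss is a maximum spanning tree. For tree width $k\ge2$ one needs a maximum spanning $k$-tree, and the problem is NP-hard [17].

Ding et al. [7] recovered tractability by prescribing part of the topology. Their dynamic program takes time $O(n^{k+1})$ if the $k$-tree must retain the backbone $1,2,\dots,n$, or any other graph that forces bounded branching, such as a spanning tree of bounded degree. Dastjerdi and Cai [6] obtain the same running time for several classes of retained graphs. As we recall, they also argue for its optimality by a reduction from the clique problem. Such a reduction cannot by itself establish the exponent $k+1$, because matrix multiplication finds cliques faster than exhaustive search [14].

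This paper gives two answers to the question of whether $n^{k+1}$ is necessary.

First, let $H$ be any retained tree of bounded degree, with mean distance
$$\mu=n^{-2}\sum_{u,v}\operatorname{dist}_H(u,v).$$
We solve the problem in time $O(n^k\mu)$ (Theorem 1). We then prove that every exact linear programming formulation and every $(\max,+)$ dynamic program has size $\Omega(n^k\mu)$, even if the input is only $\binom n2$ edge weights (Theorem 2). In these models the algorithm of [7] is therefore optimal for backbones, up to a constant factor. For complete binary trees the correct bound is $\Theta(n^k\log n)$.

Second, we consider arbitrary algorithms that learn a backbone $k$-tree from samples. The choice of hypothesis needs care, since refutations of the APSP, hyperclique and exponential time hypotheses were announced in 2026 (see [1, 4]). We use none of these. We reduce from $(k+1)$-Orthogonal Vectors, whose conjectured hardness allows polynomial dependence on the dimension [11; 19, Conjecture 6]. We know of no refutation of that conjecture. Under it, the exponent $k+1$ is optimal for binary variables (Theorem 3).

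Several ingredients come from earlier work. The algorithm uses the fact that a maximal clique of a triangulation has no full component, familiar from Bouchitté and Todinca [3]. The unconditional bound combines the quadratic inequalities used by Fiorini et al. [9] with sunflowers, which Razborov [16] and Alon and Boppana [2] applied to monotone circuits for cliques. The encoding of scores by mixtures of biased parities is due to Srebro [17].

Related extension bounds with growing, but not matching, exponents appear in [10, 12]. Pelleriti and Pokutta [15] prove a near-cubic bound for the spanning tree polytope, which is the case $k=1$ with nothing retained.

Section 2 fixes the models. Section 3 proves the tight bound for retained trees. Section 4 treats unrestricted algorithms on backbones, and Section 5 lists what remains open.

## 2 The Retaining $k$-Tree Model

Throughout, $k\ge2$ and a degree bound $\Delta\ge2$ are fixed. Hidden constants may depend on both. The vertex set $V$ has $n$ elements, and $n$ is sufficiently large.

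### 2.1 $k$-Trees and Fans

**Definition 1.** A *creation order* starts with a $k$-clique and repeatedly adds a vertex $v$ joined to an existing $k$-clique $\pi(v)$, its *parent set*. The resulting graph is a *$k$-tree*. In the initial clique, $\pi(v)$ consists of the members of smaller index.

**Definition 2** [7]. Given a graph $H$ on $V$ and a score function $f$, the *$H$-retaining problem* is to maximize $\sum_v f(v,\pi(v))$ over the creation orders of $k$-trees on $V$ that contain $H$. The case $f(v,S)=\sum_{u\in S}w(uv)$ is that of *edge weights*. If $H$ is the path $1,\dots,n$, these $k$-trees are called *backbone $k$-trees*.

We use the following standard facts.

- A $k$-tree is chordal, has no $K_{k+2}$ minor, and has exactly $n-k$ cliques of size $k+1$.
- A graph of tree width at most $k$, with at least $k$ vertices, is a spanning subgraph of a $k$-tree.
- If the vertex sets of two $k$-trees intersect in a common $k$-clique, their union is a $k$-tree. We call this *gluing*.

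Let $T$ be a tree and $Z$ a set of $k-1$ further vertices. The *fan* $Z*T$ is obtained by making $Z$ a clique and joining it to all of $T$. It is a $k$-tree, and we call $Z$ its *hub*.

**Lemma 1.** Let $D$ be a connected vertex set in a chordal graph. Suppose a path disjoint from $D$ has distinct ends $u,v$, and these are exactly its vertices with a neighbor in $D$. Then $uv$ is an edge.

*Proof.* Otherwise, take a shortest $u$–$v$ path within the vertices of the given path, and a shortest $u$–$v$ path with interior in $D$. Together they form a chordless cycle of length at least four. ∎

### 2.2 Information Loss

Let $P$ be a distribution of variables $X_v\in\{\pm1\}$, $v\in V$. Its approximation by a $k$-tree $G$ is $P_G=\prod_vP(X_v\mid X_{\pi(v)})$, which does not depend on the creation order [7]. Write $\operatorname{Ent}$ for entropy in bits, and put $J(S)=|S|-\operatorname{Ent}(X_S)\ge0$. The information loss is
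$$D_{KL}(P\parallel P_G)=J(V)-\Phi(G),\qquad \Phi(G)=\sum_v\big[J(\pi(v)\cup\{v\})-J(\pi(v))\big].$$
The first $k+1$ terms telescope. Hence
$$\Phi(G)\le\sum_{K\text{ a }(k+1)\text{-clique of }G}J(K),\tag{1}$$
with equality if $J$ vanishes on all parent sets of some creation order.

### 2.3 Linear and Dynamic Programs

**Definition 3.** The polytope $\Pi_k(H)\subseteq\mathbb R^{\binom V2}$ is the convex hull of the edge incidence vectors of the $k$-trees on $V$ that contain $H$. The *extension complexity* $\operatorname{xc}(\Pi)$ of a polytope is the least number of inequalities in a linear system whose solution set projects onto $\Pi$. Equations and auxiliary variables are free.

Extension complexity does not increase on passing to a face or a projection. We use Yannakakis's theorem in the following form.

**Proposition 1** [18]. Take finitely many points of $\Pi$ and finitely many affine functions that are nonnegative on $\Pi$. The matrix of their values is a sum of at most $\operatorname{xc}(\Pi)+1$ nonnegative matrices of rank one.

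**Definition 4.** A *$(\max,+)$ dynamic program* for $H$ is a circuit of binary $\max$ and $+$ gates, with the edge weights and $0$ as inputs, that computes the optimum of the $H$-retaining problem for all real weights. Its size is its number of gates.

The next lemma is the usual passage from dynamic to linear programs (compare [13]).

**Lemma 2.** If $H$ has a $(\max,+)$ dynamic program of size $s$, then $\operatorname{xc}(\Pi_k(H))\le2s$.

*Proof.* Introduce a variable for each node of the circuit. Impose equations at the inputs and the addition gates, and require each maximum gate to be at least both of its arguments. By monotonicity, the minimum of the output variable is the value of the circuit.

The dual program maximizes $w\cdot x$ over a polyhedron that is independent of $w$ and has at most $2s$ inequalities. The projection of this polyhedron onto $x$ has the same support function as $\Pi_k(H)$, so the two are equal. ∎

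## 3 Optimal Computation over Retained Trees

In this section $H$ is a tree on $V$ with maximum degree at most $\Delta$ and mean distance $\mu$. The degree bound gives $\mu=\Omega(\log n)$, so $O(n)$ is negligible compared with $n\mu$.

### 3.1 A Faster Algorithm

**Theorem 1.** The $H$-retaining problem can be solved with $O(n^k\mu)$ operations and evaluations of $f$. For edge weights, it has a $(\max,+)$ dynamic program of size $O(n^k\mu)$.

*Proof.* We use a recurrence of the kind in [7] and show that it has few transitions.

A *state* $(S,C)$ consists of a $k$-set $S$ and a union $C$ of components of $H-S$. Consider the creation orders that start from $S$ and build a $k$-tree on $S\cup C$ containing $H[S\cup C]$. Let $F(S,C)$ be the maximum of $\sum_{v\in C}f(v,\pi(v))$ over these orders, or $-\infty$ if there is none. Then $F(S,\emptyset)=0$, and for $C\neq\emptyset$,
$$F(S,C)=\max\Big\{f(v,S)+\sum_{u\in K}F(K\setminus\{u\},C_u)\Big\}.\tag{2}$$
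The maximum is over all *transitions*. A transition is a vertex $v\in C$, with $K=S\cup\{v\}$, and a partition of $C\setminus\{v\}$ into possibly empty sets $C_u$ such that each $(K\setminus\{u\},C_u)$ is a state.

Concatenating creation orders proves "$\ge$" in (2). For the converse, take a creation order and let $v$ be its first added vertex. Label each later vertex $w$ as follows. If $\pi(w)=K\setminus\{u\}$, give it label $u$. Otherwise give it the label of the latest vertex $w'$ of $\pi(w)$. In that case $\pi(w)\subseteq\pi(w')\cup\{w'\}$. By induction, a vertex labelled $u$ has all its parents in $K\setminus\{u\}$ or among the vertices labelled $u$. The label classes thus form a transition, which proves "$\le$".

We claim that in every transition some member of $K$ lies on the $H$-path between two others. Otherwise $K$ is the leaf set of the smallest subtree containing it. Since $|K|\ge3$, the interior of this subtree is connected and adjacent to all of $K$. Being adjacent to $v$, it lies in $C$, and hence in a single $C_u$. But $u$ has no neighbor in $C_u$, a contradiction.

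There are at most $n^{k-2}\sum_{u,v}\operatorname{dist}_H(u,v)=n^k\mu$ such sets $K$. They can be listed within this bound by walking along all paths of $H$. Each occurs in $O(1)$ transitions, because $H-K$ has at most $(k+1)\Delta$ components.

These transitions can be generated in constant time. Name each component by the edges entering it from the deleted set. A table of all distances, computed in time $O(n^2)$, tells whether a deleted vertex lies between two given vertices, and thus whether they share a component.

There are $O(n^k)$ states, and $|C|$ decreases along transitions. We evaluate (2) with memoization, and then maximize $F(S,V\setminus S)$ plus the score of the initial clique $S$. Back pointers give an optimal $k$-tree. Discarding the infeasible states gives the circuit. ∎

### 3.2 Polytopes of Small Cliques

For a family $\mathcal K$ of $r$-subsets of $V$, let $\Lambda(\mathcal K)$ be the convex hull of the edge incidence vectors of the complete graphs on its members. Although its dimension is at most $\binom n2$, no formulation is much smaller than its list of vertices.

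**Lemma 3.** For each $r\ge2$ there is $c_r>0$ such that every such family satisfies $\operatorname{xc}(\Lambda(\mathcal K))+1\ge c_r|\mathcal K|$.

*Proof.* For $\Xi\subseteq V$, consider the affine function
$$1+2\sum_{\{u,v\}\subseteq\Xi}x_{uv}-\frac1{r-1}\sum_{u\in\Xi}\sum_{v\ne u}x_{uv}.$$
Its value at $K\in\mathcal K$ is $(|K\cap\Xi|-1)^2\ge0$. By Proposition 1, the pairs $(K,\Xi)$ with $|K\cap\Xi|\ne1$ are covered by at most $\operatorname{xc}(\Lambda(\mathcal K))+1$ rectangles $\mathcal A\times\mathcal B$ that contain only such pairs.

Let $\Xi_K$ be a uniformly random subset of $V\setminus K$. The pair $(K,\Xi_K)$ is always covered, so
$$|\mathcal K|\le\sum_{\mathcal A\times\mathcal B}\ \sum_{K\in\mathcal A}\Pr[\Xi_K\in\mathcal B].\tag{3}$$

Fix a rectangle. A *sunflower* is a family of distinct sets whose pairwise intersections all coincide. For $K\in\mathcal A$, let $\ell(K)$ be the largest size of a sunflower in $\mathcal A$ that contains $K$. For its other members $K'$, the sets $K'\setminus K$ are nonempty and pairwise disjoint. The events $|K'\cap\Xi_K|=1$ are therefore independent, and each has probability at least $2^{-r}$. None occurs if $\Xi_K\in\mathcal B$. Hence
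$$\Pr[\Xi_K\in\mathcal B]\le(1-2^{-r})^{\ell(K)-1}.$$

By the Erdős–Rado theorem [8], any family of more than $r!\,\ell^r$ sets of size $r$ contains a sunflower with $\ell+1$ members. So at most $r!\,\ell^r$ sets $K\in\mathcal A$ have $\ell(K)=\ell$. The inner sum in (3) is thus at most $\sum_{\ell\ge1}r!\,\ell^r(1-2^{-r})^{\ell-1}$, which is finite and depends only on $r$. ∎

### 3.3 A Face That Selects One Clique

We now find a face of $\Pi_k(H)$ that projects onto $\Lambda(\mathcal K)$, with $|\mathcal K|=\Omega(n^k\mu)$. A member of $\mathcal K$ will consist of an ancestor–descendant pair in one part of $H$, and one vertex in each of $k-1$ other parts.

**The parts.** A tree with $N\ge2$ vertices and degree at most $\Delta$ has an edge with at least $(N-1)/\Delta$ vertices on each side. (Join a centroid to its largest branch.) Cut $H$ at such an edge, and root each side at its end of the edge. Since $\operatorname{dist}_H(u,v)\le\operatorname{depth}(u)+\operatorname{depth}(v)+1$, one side $W_0$ has depth sum $\Omega(n\mu)$.

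Cut the other side in the same balanced way $k-2$ times. Each time, set aside the piece incident with the previous cut edge and continue with the other piece. We obtain subtrees $W_0,\dots,W_{k-1}$ with $\Omega(n)$ vertices each. The only edges between them are $t_is_{i+1}$ for $0\le i\le k-2$, where $t_i\in W_i$ and $s_{i+1}\in W_{i+1}$. Put $s_0=t_0$ and $t_{k-1}=s_{k-1}$.

Choose hubs $Z_i\subseteq W_i$ of size $k-1$ with $s_i,t_i\in Z_i$, and with $Z_0$ connected in $H$. This is possible also for $k=2$, since then $s_i=t_i$ for both parts.

For $i\ge1$, let $U_i=W_i\setminus Z_i$ and extend the forest $H[U_i]$ to a tree $T_i$ on $U_i$. Let $M_i$ be the larger color class of $T_i$.

**The first part.** Each component of $H[W_0\setminus Z_0]$ has a top vertex, and these are the only vertices of $W_0\setminus Z_0$ adjacent to $Z_0$. Form a rooted tree $T_0$ by making one top vertex the root and attaching the others to it as children. This tree has degree at most $k\Delta$. Depths have dropped by less than $k$, so its depth sum is $\Omega(n\mu)$.

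Let $U_0$ consist of the vertices with at least $k$ descendants in $T_0$, each vertex counting as its own descendant. It induces a subtree containing the root. Each vertex of $U_0$ is the nearest $U_0$-ancestor of $O(1)$ vertices, all within distance $k$. Hence the depth sum over $U_0$ is also $\Omega(n\mu)$. Consequently there are $\Omega(n\mu)$ pairs $(a,b)$ in $U_0$ such that $a$ is a non-root ancestor of $b$ at distance at least two.

Label every vertex of $T_0$ independently and uniformly as upper, lower or blank. Among the non-root vertices of $U_0$ whose $T_0$-neighbors are all blank, let $A$ be the upper ones and $B$ the lower ones. Give each $a\in A$ a random child $c(a)$. Call $(a,b)\in A\times B$ *good* if $b$ is a descendant of $c(a)$.

Degrees are bounded, so each of the pairs counted above is good with probability $\Omega(1)$. Fix an outcome with $\Omega(n\mu)$ good pairs, and put $M_0=A\cup B$.

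Call the vertices of $M=\bigcup_iM_i$ *marked*. Each $M_i$ is independent in $T_i$. Define
$$\mathcal K=\big\{\{a,b,x_1,\dots,x_{k-1}\}:\ (a,b)\text{ good},\ x_i\in M_i\big\}.$$
Then $|\mathcal K|=\Omega(n^k\mu)$.

**Definition 5.** A $k$-tree $G$ on $V$ containing $H$ is *selective* if:

1. $G$ contains $T_0,\dots,T_{k-1}$.
2. Every edge between different sets $U_i$ has both ends marked. There is no edge inside $M_i$ for $i\ge1$, and every edge inside $M_0$ is a good pair.
3. There is exactly one edge between $U_i$ and $U_j$ for $1\le i<j$, and exactly two between $U_0$ and each other $U_j$.
4. There is exactly one edge inside $M_0$.

**Lemma 4.** The selective $k$-trees are the vertices of a face of $\Pi_k(H)$. In each of them, the edges inside $M$ are exactly those of a clique $K\in\mathcal K$.

*Proof.* Conditions 1 and 2 fix coordinates to $0$ or $1$, so they define a face. Let $G$ satisfy them. Take a connected set $D\subseteq\bigcup_{j\ne i}U_j$, and let $N\subseteq M_i$ be its set of neighbors in $U_i$. We claim:

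$(*)$ Either $|N|\le1$, or $i=0$ and $N$ is a good pair that is an edge of $G$.

Call two members of $N$ *consecutive* if the $T_i$-path between them contains no other member. This relation defines a connected graph on $N$. The paths lie in $U_i$, so consecutive members are adjacent in $G$ by Lemma 1. For $i\ge1$, condition 2 now gives $|N|\le1$.

Let $i=0$ and $|N|\ge2$. Every consecutive pair is good. A member of $B$ can therefore be consecutive only with its nearest proper ancestor in $N$. It follows that the graph on $N$ is a star with center $a\in A$, whose leaves lie in $B$ and descend from $c(a)$. If there were two leaves, the $T_0$-path between them would avoid $a$ and contain two consecutive members of $B$. This is impossible, and $(*)$ follows.

Apply $(*)$ with $D=U_j$. It shows that the edge counts in condition 3 are at most one and at most two, respectively, throughout the face. Condition 3 therefore defines a subface.

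On this subface, $D=\bigcup_{j\ne i}U_j$ is connected for every $i$. By $(*)$, the edges between different sets $U_i$ use a single vertex $x_i$ of each $U_i$ with $i\ge1$, and a single good pair $(a,b)$ of $U_0$. The edge counts and the edge $ab$ make these vertices a clique $K\in\mathcal K$.

In particular, there is at least one edge inside $M_0$ throughout the subface. So condition 4 defines a further face, on which the only edges inside $M$ are those of $K$. ∎

**Lemma 5.** Every $K\in\mathcal K$ is a clique of some selective $k$-tree.

*Proof.* Write $K=\{a,b,x_1,\dots,x_{k-1}\}$, $x_0=a$ and $c=c(a)$. Let $D$ be the set of descendants of $c$ in $T_0$. The vertex $c$ is unmarked, since it is adjacent to $a$. The set $D$ contains $b\in U_0$. Below a lowest vertex of $D\cap U_0$ we can therefore choose distinct vertices $z_1,\dots,z_{k-2},u\in D\setminus U_0$. We build the $k$-tree in three steps.

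*Step 1.* On $K\cup\bigcup_iZ_i$, make $K$ and each $Z_i\cup\{x_i\}$ a clique, and add the edges $t_is_{i+1}$. Put
$$Q_i=\{s_i,t_i,x_i,\dots,x_{k-1}\},\qquad Q_i'=\{t_i,s_{i+1},x_{i+1},\dots,x_{k-1}\}.$$
Take the path of bags $K,Q_0,Q_0',Q_1,\dots,Q_{k-2}',Q_{k-1}$ and attach the bag $Z_i\cup\{x_i\}$ to $Q_i$. This is a tree decomposition. Its width is at most $k$, because $s_0=t_0$. Extend the graph to a $k$-tree on the same vertices.

*Step 2.* Glue $Z_i*T_i$ along $Z_i\cup\{x_i\}$ for each $i\ge1$. Glue $Z_0*(T_0-D)$ along $Z_0\cup\{a\}$.

*Step 3.* For $j=1,\dots,k-2$, add $z_j$ with parent set
$$\{a,b,z_1,\dots,z_{j-1},x_j,\dots,x_{k-2}\}.$$
Then add $c$ with parent set $\{a,b,z_1,\dots,z_{k-2}\}$. Let $Z=\{z_1,\dots,z_{k-2},c\}$. Extend the forest $T_0[D\setminus Z]$ to a tree $T'$ by joining $u$ to one vertex in each other component. Glue $Z*T'$ along $Z\cup\{b\}$.

The result is a $k$-tree on $V$ that contains every $T_i$. The remaining edges of $H$ either join two parts or meet a hub $Z_i$ within its own part. They were added in Steps 1 and 2. Here we use that $D$ contains no $H$-neighbor of $Z_0$: those have depth at most one in $T_0$, whereas $a$ is not the root.

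Finally, the hubs $Z_i$ and the vertices $z_j,u$ lie outside $\bigcup_iU_i$. So an edge inside $\bigcup_iU_i$ belongs to $K$, belongs to some $T_i$, or joins the unmarked vertex $c$ to another vertex of $U_0$. Conditions 2–4 follow. ∎

By Lemmas 4 and 5, a face of $\Pi_k(H)$ projects onto $\Lambda(\mathcal K)$. Lemmas 2 and 3 and Theorem 1 now give the main result.

**Theorem 2.** Fix $k\ge2$ and $\Delta$. For every sufficiently large tree $H$ with $n$ vertices, maximum degree at most $\Delta$ and mean distance $\mu$,
$$\operatorname{xc}(\Pi_k(H))=\Theta(n^k\mu).$$
The smallest $(\max,+)$ dynamic program for $H$ also has size $\Theta(n^k\mu)$. For the backbone, both quantities are $\Theta(n^{k+1})$.

The same family shows that Theorem 1 evaluates an optimal number of mutual informations, up to a constant factor.

**Corollary 1.** Suppose an algorithm accesses $P$ only by querying marginals on at most $k+1$ variables. It needs $\Omega(n^k\mu)$ queries to find, with probability at least $2/3$, an $H$-retaining $k$-tree whose loss exceeds the optimum by less than one bit.

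*Proof.* Choose $K\in\mathcal K$ uniformly, and let $P$ be uniform subject to $\prod_{v\in K}X_v=1$. A $k$-tree has loss $0$ if $K$ is one of its cliques, and loss $1$ otherwise. By Lemma 5 the optimum is $0$.

Every query other than $K$ returns a uniform marginal. Fix the random choices of an algorithm making at most $q$ queries, and run it with uniform answers. It can succeed on $P$ only if $K$ is queried in this run or is a clique of its output. The success probability is thus at most $(q+n)/|\mathcal K|$. ∎

## 4 Unrestricted Computation with Backbone $k$-Trees

An algorithm that holds the samples is not confined to the models of Section 3. For such algorithms we give a conditional bound.

**Definition 6.** An instance of *$(k+1)$-Orthogonal Vectors* consists of vectors $u_{i,j}\in\{0,1\}^d$, for $0\le i\le k$ and $1\le j\le N$. The question is whether one vector can be chosen for each $i$ so that no coordinate equals $1$ in all the chosen vectors. The *$(k+1)$-OV conjecture* states that no randomized algorithm decides this in time $N^{k+1-\varepsilon}d^{O(1)}$, for any $\varepsilon>0$.

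The difficulty is that few samples produce many accidental correlations. Summed over $n-k$ cliques, they could outweigh the one clique that encodes a solution. We therefore force a shape in which their total is exactly the same for every choice of vectors.

### 4.1 Saturated Backbone $k$-Trees

Arrange the backbone as $Z_0,L_0,Z_1,L_1,\dots,Z_k,L_k$, with indices modulo $k+1$. Each hub $Z_i$ has $k-1$ vertices, and each *layer* $L_i$ is a path $v_{i,0},\dots,v_{i,N+1}$. A *transversal* consists of one vertex from each layer. The backbone edges inside layers are *links*. Note that
$$n-k=(\text{number of links})+k^2.\tag{4}$$

**Definition 7.** A link $e$ of $L_i$ has *left set* $Z_i\cup e$ and *right set* $Z_{i+1}\cup e$. The *anchors* are the left sets of the first links and the right sets of the last links. The other links are *inner*. The *designated sets* are the anchors and both sets of every inner link.

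A backbone $k$-tree is *anchored* if all anchors are cliques. It is *saturated* if every link has a designated set that is a clique. A link is *double* if both of its sets are cliques.

**Lemma 6.**

(a) A backbone $k$-tree has at most one double link per layer. An anchored one has none.

(b) In a saturated $k$-tree, each layer has a *pivot* $v_{i,j_i}$ with $1\le j_i\le N$, such that every non-designated $(k+1)$-clique consists of pivots and hub vertices.

(c) Every transversal $\{v_{i,j_i}\}$ with $1\le j_i\le N$ is a clique, and the set of pivots, of some saturated $k$-tree. This $k$-tree has a creation order in which each parent set meets each layer at most once.

*Proof.* (a) Two double links in $L_i$ give three layer vertices adjacent to all of $Z_i\cup Z_{i+1}$. They lie on a cycle formed by a segment of $L_i$ and one vertex of $Z_{i+1}$. Contracting this cycle to a triangle and adding $Z_i$ gives a $K_{k+2}$ minor.

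Now let $G$ be anchored. The last anchor closes the backbone into a Hamiltonian cycle. Suppose the left set of $e=v_{i,j}v_{i,j+1}$ is a clique. Put
$$C=\{v_{i,0},\dots,v_{i,j}\},\qquad R=V\setminus(Z_i\cup C\cup\{v_{i,j+1}\}).$$
The set $R$ is an arc of the cycle. It is adjacent to $v_{i,j+1}$, and it is adjacent to every vertex of $Z_i$ through the last anchor of $L_{i-1}$. An edge from $C$ to $R$ would make $C$, $R$, $v_{i,j+1}$ and the vertices of $Z_i$ the branch sets of a $K_{k+2}$ minor. So there is no such edge.

Since $Z_{i+1}\subseteq R$, neither $e$ nor any earlier link has a clique as its right set. The mirror statements hold for right sets.

(b) By the preceding argument, the links whose left sets are cliques form a nonempty initial segment of the layer. Those whose right sets are cliques form the nonempty remainder. Let the pivot be the vertex where the two segments meet.

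Apply the absence of $C$–$R$ edges, and its mirror image, at every link. It shows that the layer is an induced path, and that the only neighbors of a non-pivot outside its layer are the hub vertices on its side. Every $(k+1)$-clique containing a non-pivot is therefore designated.

(c) Write $y_i=v_{i,j_i}$ and start with the clique $\{y_0,\dots,y_k\}$. For each $i$, take a $k$-subset of it containing $y_{i-1}$ and $y_i$. Add the vertices of $Z_i$ one at a time, each joined to the current $k$-set. After each of the first $k-2$ additions, let the new vertex replace a pivot other than $y_{i-1},y_i$ in that set. This makes $Z_i\cup\{y_{i-1},y_i\}$ a clique.

Then add each layer outward from its pivot. Join each new vertex to the preceding one and to the hub on its side. ∎

### 4.2 Hardness of Learning from Samples

Associate $u_{i,j}$ with $v_{i,j}$, and give the end vertices of each layer the all-one vector. For a transversal $K$, let $\langle K\rangle$ be the number of coordinates equal to $1$ in all its vectors. Let $\phi(\beta)$ be one minus the entropy of a sign with mean $\beta$. On $[0,1]$ this function is increasing and convex, and $\phi(0)=0$.

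Let $\rho$ be a sufficiently small constant power of $1/2$. By padding with zeros, we may assume that $d\ge C\log N$ for a sufficiently large constant $C=C(k,\rho)$.

**Lemma 7.** In randomized time $O(Nd)$ one can construct $m$ samples, with $d\le m=O(d)$, whose empirical distribution has the following properties with probability at least $0.99$.

1. $J=\Theta(\rho^4)$ on anchors, $J=\Theta(\rho^6)$ on the other designated sets, and $J=O(\rho^8)$ on all other $(k+1)$-sets. These constants do not depend on $\rho$.
2. The two sets of an inner link have exactly the same value of $J$.
3. Let $S$ have at most $k+1$ vertices and meet each layer at most once. Then $J(S)=0$, unless $S$ is a transversal, in which case
$$J(S)=\phi\big(\tfrac12\rho^4(1-\langle S\rangle/d)\big).$$

*Proof.* Write $\hat P(S)=\mathbb E_P\prod_{v\in S}X_v$. Below, $S$ is nonempty and has at most $k+1$ vertices. The quantity $J(S)$ is the divergence of $X_S$ from uniform. Pinsker's inequality bounds it from below, and the $\chi^2$-divergence with Parseval's identity bounds it from above. Together they give
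$$J(S)=\Theta\Big(\max_{\emptyset\ne S'\subseteq S}\hat P(S')^2\Big).\tag{5}$$
We construct two lists of samples, with empirical distributions $P_1$ and $P_2$.

*The first list.* Draw $d$ sign vectors $\eta$ indexed by the links, with all entries independent. Entries have mean $\rho^2$ on first and last links, and mean $\rho^3$ on inner links.

Make one sample for every combination of one of these vectors $\eta$, an assignment of signs to the hub vertices, signs $s_0,\dots,s_k$, and a bit $\sigma\in\{0,1\}$. Let $g_i$ be the product of the values on $Z_i$. Give $v_{i,0}$ the value $s_i$. Along each link $e$ of $L_i$, multiply the value by $\eta_eg_h$, where $h=i$ on the first link, $h=i+1$ on the last, and $h=i+\sigma$ on inner links.

If $S$ misses all layers, or meets some layer an odd number of times, then $\hat P_1(S)=0$. Otherwise, pair off the successive vertices of $S$ in each layer, and let $E(S)\neq\emptyset$ be the set of links lying between paired vertices. Then
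$$\hat P_1(S)=\lambda(S)\,\bar\eta(S),$$
where $\bar\eta(S)$ is the average of $\prod_{e\in E(S)}\eta_e$ over the $d$ vectors, and $\lambda(S)\in[0,1]$ comes from averaging over the hub values and $\sigma$.

By Hoeffding's inequality and a union bound over $O(n^{k+1})$ sets, with probability at least $0.99$ every $\bar\eta(S)$ is within $\rho^4$ of its expectation. Assume this holds. If $|E(S)|\ge2$, then $|\hat P_1(S)|\le2\rho^4$. If $|E(S)|=1$, then $\lambda(S)$ is $1$ for an anchor, $1/2$ for another designated set, and $0$ otherwise.

*The second list.* Make one sample for every combination of a coordinate $\omega\le d$, an assignment of signs to the hub vertices, and signs $s_0,\dots,s_k,t_0,\dots,t_k$. Give $v_{i,j}$ the value $s_it_i$ if $\prod_ls_l=-1$ and $u_{i,j}(\omega)=0$. Otherwise give it the value $s_i$.

If $S$ contains a hub vertex, then $\hat P_2(S)=0$. The same holds if $S$ meets one layer exactly once and misses another, as one sees by flipping the signs $s_i$ of both layers. For a transversal, $\hat P_2(S)=\frac12(1-\langle S\rangle/d)$.

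*The mixture.* The length of each list is $d$ times a constant power of two. Repeating each list a constant number of times yields the empirical distribution
$$P=(1-\rho^4)P_1+\rho^4P_2.$$
Then $\hat P(S)$ is $\rho^2+O(\rho^4)$ on anchors, $\rho^3/2+O(\rho^4)$ on the other designated sets, and $O(\rho^4)$ elsewhere. Property 1 follows from (5).

Among the nonempty subsets of either set of an inner link $e$, only $e$ and the whole set can have a nonzero coefficient. These coefficients agree for the two sets, which gives property 2.

For a set as in property 3, the coefficients of all nonempty subsets vanish, except that of a full transversal. This gives property 3. ∎

**Theorem 3.** For every fixed $k\ge2$ there is $\delta>0$ with the following property. Suppose a randomized algorithm receives $m$ samples of $n$ binary variables and, with probability at least $2/3$, finds a backbone $k$-tree whose information loss on the empirical distribution is within $\delta/m$ of the optimum. If it runs in time $n^{k+1-\varepsilon}m^{O(1)}$ for some $\varepsilon>0$, then the $(k+1)$-OV conjecture is false.

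*Proof.* Use the samples of Lemma 7. Let $J_e$ be the value of $J$ on the designated sets of link $e$, and put $\Phi_0=\sum_eJ_e$.

Suppose $G$ is not saturated, so that $q\ge1$ links have no designated clique. By (4), it has at most $k^2+q$ non-designated $(k+1)$-cliques. They contribute $O(q\rho^8)$ to (1). If $G$ is anchored, Lemma 6(a) gives
$$\Phi(G)\le\Phi_0-\Omega(q\rho^6)+O(q\rho^8).$$
Otherwise $G$ misses an anchor and has at most $k+1$ double links, so
$$\Phi(G)\le\Phi_0-\Omega(\rho^4)-\Omega((q-1)\rho^6)+O(\rho^6)+O(q\rho^8).$$
For $\rho$ small enough in terms of $k$, we get $\Phi(G)\le\Phi_0$ in both cases.

If $G$ is saturated with pivot set $K$, then Lemma 6(a,b), Lemma 7 and (1) give $\Phi(G)\le\Phi_0+J(K)$. The term $J(K)$ can be omitted if $K$ is not a clique. By Lemma 6(c) and the equality case of (1), the value $\Phi_0+J(K)$ is attained for every choice of pivots.

Put $\beta=\rho^4/2$ and $\delta=\phi(\beta)/2$. If an orthogonal tuple exists, the optimum of $\Phi$ is $\Phi_0+\phi(\beta)$. A $k$-tree with no clique representing an orthogonal tuple has
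$$\Phi(G)\le\Phi_0+\phi\big(\beta(1-1/d)\big)\le\Phi_0+\phi(\beta)-2\delta/m,$$
by convexity and $m\ge d$. We can therefore decide the instance by inspecting the $n-k$ maximal cliques of the output. A reported tuple is always correct, so repetition reduces the error. Since $n=O(N)$ and $m=O(d)$, the theorem follows. ∎

The exponent matches the algorithm of [7], which takes $O(n^{k+1}m)$ arithmetic operations when its scores are computed from the samples.

### 4.3 Edge Weights at Width Two

Theorem 2 does not extend to all algorithms. Alman and Vassilevska Williams [1] give a truly subcubic algorithm for all-pairs shortest paths. Consequently there is $\gamma\in(0,1]$ such that the $(\max,+)$ product of two $b\times b$ matrices with polynomially bounded integer entries takes time $O(b^{3-\gamma})$.

**Proposition 2.** For polynomially bounded integer edge weights, a maximum backbone $2$-tree can be found in time $O(n^{3-\gamma/2})$.

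The proof, a standard blocking argument, is in Appendix A.

## 5 Concluding Remarks

For retained trees of bounded degree, the mean distance determines the size of the best linear program and the best $(\max,+)$ dynamic program, as well as the number of marginal queries needed. At width two on a backbone, the models separate. Polynomially bounded integer edge weights admit a subcubic algorithm, while linear programs must have cubic size. Under the $3$-OV conjecture, learning from samples keeps the exponent three.

We leave three questions open.

1. Is $\operatorname{xc}(\Pi_k(H))$ proportional to the number of possible $(k+1)$-cliques for every bounded branching-friendly graph $H$ in the sense of [7]?
2. Does Theorem 3 have an analogue with $n^k\mu$ for every tree of bounded degree?
3. Does Proposition 2 extend to $k\ge3$?

## Appendix A

*Proof of Proposition 2.* We evaluate (2) in blocks. For a state $(\{i,j\},C)$ with $i<j$, the set $C$ is a union of some of the intervals $[1,i)$, $(i,j)$ and $(j,n]$. Call such a choice of intervals a *type*. A state may have several types, because intervals can be empty. A transition with new vertex $v$ has value
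$$F(\{i,j\},C_v)+\big[w(iv)+F(\{i,v\},C_j)\big]+\big[w(jv)+F(\{j,v\},C_i)\big].\tag{6}$$

A *pattern* specifies the order of $i,j,v$ and the fate of the four intervals they cut out. Each interval is either omitted from $C$ or assigned to a pair containing its bounding vertices. The two intervals next to $v$ must be assigned. There are $O(1)$ patterns, and every transition arises from one. Conversely, a pattern gives a transition for every triple in the specified order, and it determines types for all the states involved.

Split the backbone into blocks of length at most $b=\lceil\sqrt n\,\rceil$, all but the last of length exactly $b$. The *rank* of a state is the number of blocks contained in $C$. It depends only on the type and on the blocks $I\ni i$ and $I'\ni j$. Process the states by increasing rank, and within one rank by increasing $|C|$.

Transitions with $v\in I\cup I'$ are evaluated directly, at total cost $O(n^2b)$.

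Suppose $v$ lies in another block $I''$. Then $I''\subseteq C$, but neither $C_i$ nor $C_j$ contains $I''$. Both bracketed terms of (6) thus refer to states of lower rank, whose values are known. For a fixed pattern and fixed blocks $I,I',I''$, one $(\max,+)$ product maximizes their sum over $v\in I''$, simultaneously for all $i\in I$ and $j\in I'$. The first term of (6) does not depend on $v$ and is added when the state is processed.

There are $O((n/b)^3)$ products, so the total time is
$$O\big(n^2b+(n/b)^3b^{3-\gamma}\big)=O(n^{3-\gamma/2}).$$
An optimal $2$-tree is recovered in time $O(n^2)$ by rescanning the transitions of the $O(n)$ states it uses. ∎
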